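# The Learning Power of Neural Net Evolution with Drift Is Governed by $N\epsilon^3/B^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

In neural net evolution (NNE), genes encode the weights of a network and weak selection updates their allele frequencies. We ask when a finite population evolving in this way can learn more than statistical queries allow. Our model is Wright–Fisher sampling at linkage equilibrium, with $N$ individuals, selection strength $\epsilon\le 1/3$, and $B$ fresh examples per generation, shared by all individuals. The answer is governed by $\kappa=N\epsilon^3/B^2$. For every map from genes to networks and every loss in $[0,1]$, the outcome of evolution can be simulated with $e^{O(\kappa)}$ times polynomially many statistical queries. The running time of the simulation is not bounded. Conversely, any learning algorithm can be carried out by NNE, on a specially designed network with squared loss, once $\kappa$ exceeds a fixed polynomial in the sample size, the input dimension, the inverse failure probability and $\log(B/\epsilon)$. Consequently the smallest population that evolves parity functions with subexponential resources has size $B^2/\epsilon^3$, up to factors polynomial in the dimension and $\log(B/\epsilon)$.

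## 1 Introduction

Valiant (2009) argued that evolution is a restricted form of learning. Selection responds to average performance, so whatever evolves should be learnable from the statistical queries (SQs) of Kearns (1998), and parity functions should never evolve. In his model this is a theorem, because fitness is an accurately estimated average. Later work identified the power of the model with that of correlational SQs, or of all SQs under squared loss (Feldman, 2008; 2009), and showed that recombination can speed it up (Kanade, 2011).

Gorantla et al. (2019) proposed a more concrete mechanism, neural net evolution. Synaptic weights are sparse linear functions of binary genes, and allele frequencies follow the weak selection equations. They showed that these equations descend the gradient of the expected loss, and asked which brain circuits can evolve this way. With exact expectations, NNE is an SQ algorithm. But they also describe a finite population that experiences a common sequence of inputs, even one input at a time. Each input then leaves its own trace in the allele frequencies, and Valiant's argument no longer applies. Can later selection make use of that trace before genetic drift erases it?

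We show that the answer depends on
$$\kappa=N\epsilon^3/B^2 .$$
Here is the intuition for the cube. One example moves the allele frequencies by about $\epsilon/B$. One generation of drift moves each of them by about $1/\sqrt N$, which suggests a signal-to-noise ratio of $N\epsilon^2/B^2$. But weak selection needs about $1/\epsilon$ generations to amplify anything, and drift accumulates during all of them. This costs another factor of $\epsilon$. So there is a wide range of population sizes in which selection dominates drift ($N\epsilon\gg1$), and single examples visibly change the population, and yet evolution is confined to SQs. For instance, $N=10^6$, $\epsilon=10^{-2}$ and $B=1$ give $N\epsilon=10^4$ but $\kappa=1$.

The closest earlier results concern stochastic gradient descent. Abbe & Sandon (2020) showed that it can emulate any learning algorithm on a designed network. Abbe et al. (2021) showed that with batch size $B$ and gradient precision $\rho$, it has the power of PAC learning if $B\rho<1/8$, and only that of SQs if $B\rho^2$ is superlogarithmic. They left the range in between open. We follow their idea of extracting examples from batch averages. In our model the two sides match in their dependence on both $B$ and $\epsilon$. In population genetics, Hledík et al. (2022) bounded the information gained per generation by a multiple of $N$ times the variance in fitness, which is the scale $N\epsilon^2$.

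The main difficulty is the SQ simulation. Later generations see further examples, and might use them to decode the trace of an earlier one. We show that the future depends on the present population only through an estimator that samples about $N\epsilon$ individuals. For one locus, this is the familiar size of the ancestral selection graph (Krone & Neuhauser, 1997). For $n$ interacting, freely recombining loci, a direct use of that graph loses a factor of $n$. We avoid the loss by allowing signed estimators and controlling only their second moments. The effect resembles privacy amplification by iteration (Feldman et al., 2018). We then combine a hybrid argument in the style of Cheu & Ullman (2021) with the multiplicative weights method of Feldman (2017).

**Our Contributions.** In Section 2 we prove that NNE with Wright–Fisher drift and any bounded loss can be simulated by $\mathrm{poly}\cdot e^{O(\kappa)}$ statistical queries (Theorem 1). In Section 3 we prove that, on a designed network with squared loss, it simulates any learner once $\kappa$ is polynomially large (Theorem 2). Together these locate the population size needed for parities (Corollary 1).

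## 2 Analysis of NNE with Drift

An example is a pair $z=(y,\ell)\in\{\pm1\}^d\times\{\pm1\}$, drawn from an unknown distribution $D$. A genotype is a vector $x\in\{0,1\}^n$. We write $x\sim p$ if its coordinates are independent with means $p_i$, and put $v_i(p)=p_i(1-p_i)$. Genotype $x$ suffers a loss $L(x,z)\in[0,1]$ on $z$. In this section $L$ is arbitrary, so every architecture and every encoding of the weights is covered.

Fix $0<\epsilon\le1/3$. Given $f:\{0,1\}^n\to[0,1]$, reweight the law $x\sim p$ by the fitness $1-\epsilon f(x)$. The mean of the reweighted law is
$$U_f(p)_i=p_i-\frac{\epsilon\,\mathrm{Cov}_p(x_i,f)}{1-\epsilon\,\mathsf E_pf}.\tag{1}$$
This is equation (3) of Gorantla et al. (2019).

The process starts from a fixed $p^0$. In generation $t=0,\dots,T-1$, a batch of $B$ independent examples is drawn from $D$. Let $f_t(x)$ be the average loss of $x$ on this batch. Then, independently for each gene,
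$$p^{t+1}_i=\tfrac1N\,\mathrm{Binomial}\big(N,\;U_{f_t}(p^t)_i\big).$$
The *output* is one individual $x\sim p^T$.

We will use
$$|\mathrm{Cov}_p(x_i,f)|\le v_i(p),\qquad \sum_{i:\,v_i(p)>0}\frac{\mathrm{Cov}_p(x_i,f)^2}{v_i(p)}\le\mathrm{Var}_p f\le\frac14 .\tag{2}$$
The second bound is Bessel's inequality. Throughout, $C$, $c$ and the constants in $O(\cdot)$ are absolute.

### 2.1 How Many Individuals the Future Depends On

Let $\mathcal E_m$ be the set of functions $u:[0,1]^n\to\mathbb R$ with the following property. There is a randomized estimator $\psi$, which sees $m$ independent genotypes drawn from $p$ but does not know $p$, such that for every $p$
$$\mathsf E\psi=u(p),\qquad \mathsf E\psi^2\le1 .$$
These sets increase with $m$. Distances between functions are in the supremum norm.

We use one observation repeatedly. If we replace $\psi$ by $0$ on an event of probability at most $e^{-2\Lambda}$, its second moment does not increase. By Cauchy–Schwarz, its mean changes by at most $e^{-\Lambda}$.

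**Lemma 1** *Every $u\in\mathcal E_m$ is a polynomial of degree at most $m$ in each variable. For $q\in[0,1]^n$, its expansion $u(q+h)=\sum_\alpha a_\alpha h^\alpha$ satisfies*
$$\sum_\alpha a_\alpha^2\prod_i\frac{v_i(q)^{\alpha_i}}{\binom m{\alpha_i}}\le1 .$$

*Proof.* Average $\psi$ over its internal randomness, and write it as a multilinear polynomial in the $m\times n$ sample matrix:
$$\psi(X)=\sum_Sb_S\prod_{(j,i)\in S}(X_{ji}-q_i).$$
Say that $S$ has type $\alpha$ if it has $\alpha_i$ entries in column $i$. Then $a_\alpha$ is the sum of $b_S$ over the $\prod_i\binom m{\alpha_i}$ sets of type $\alpha$. Also $\sum_Sb_S^2\prod_{(j,i)\in S}v_i(q)=\mathsf E_q\psi^2\le1$. Apply Cauchy–Schwarz within each type. $\square$

The next lemma is the heart of the argument. Selection increases the sample size by a factor $1+O(\epsilon)$, whatever the number of genes.

**Lemma 2** *Let $u\in\mathcal E_m$, $f:\{0,1\}^n\to[0,1]$ and $\Lambda\ge1$. Then $u\circ U_f$ is within $e^{-\Lambda}$ of $\mathcal E_{m'}$ for some $m'\le m+C(\epsilon m+\Lambda)$.*

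*Proof.* Write $q=U_f(p)$ and $V(p)=\mathrm{diag}(v_i(p))$. Draw $x\sim p$. Independently, draw $\tilde x$ from the reweighted law by rejection sampling, accepting a proposal $x'\sim p$ with probability $1-\epsilon f(x')$. Put $\xi=f(x)(\tilde x-x)$.

From $q(1-\epsilon\mathsf E_pf)=p-\epsilon\mathsf E_p[fx]$ we get $\epsilon\,\mathsf E\xi=q-p$. The law of $\tilde x$ has density at most $3/2$ with respect to that of $x$, so
$$\Sigma:=\mathsf E\,\xi\xi^T\preceq3V(p).$$

Let $R=\lceil(1+9\epsilon)m\rceil$. Let $\bar u$ be the multilinear polynomial in an $R\times n$ matrix that is symmetric within each column and equals $u(p)$ when every row is $p$. It is obtained by replacing $p_i^k$ with the average of the products of $k$ distinct entries of column $i$. For $h\in\mathbb R^n$ let $\mathsf D_h=\sum_{j,i}h_i\partial_{ji}$, so that $\exp(\mathsf D_h)$ translates every row by $h$.

Draw a matrix $X$ of $R$ fresh genotypes, a number $k\sim\mathrm{Poisson}(\epsilon R)$, and independent copies $\xi_1,\dots,\xi_k$ of $\xi$. Define
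$$\psi=\Big[\prod_{l=1}^k\big(1+\mathsf D_{\xi_l}/R\big)\,\bar u\Big](X).$$
This is an operator version of the Poisson estimator (Beskos et al., 2006). It does not use knowledge of $p$.

*The mean.* The operators commute, so their product has expectation $\exp(\epsilon\mathsf D_{\mathsf E\xi})=\exp(\mathsf D_{q-p})$. By multilinearity, $\mathsf E\psi=u(q)$.

*The second moment.* Consider $\bar u(X)\bar u(X')$, with primed operators acting on $X'$. We have
$$\mathsf E\prod_l(1+\mathsf D_{\xi_l}/R)(1+\mathsf D'_{\xi_l}/R)=\exp\Big(\mathsf D_{q-p}+\mathsf D'_{q-p}+\frac\epsilon R\,\mathsf E[\mathsf D_\xi\mathsf D'_\xi]\Big).$$
For multilinear $g$ and $g'$, the expectation $\mathsf E[g(X)g'(X)]$ equals $\exp(\sum_{j,i}v_i(p)\partial_{ji}\partial'_{ji})\,g(X)g'(X')$ evaluated with all rows equal to $p$. Combining the two identities gives
$$\mathsf E\psi^2=\sum_{r\ge0}\frac1{r!}\big\langle\nabla^r\bar u,\;A^{\otimes r}\nabla^r\bar u\big\rangle,\qquad A=I_R\otimes V(p)+\frac\epsilon R\,\mathbf 1\mathbf 1^T\otimes\Sigma ,\tag{3}$$
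where the derivatives are taken with all rows equal to $q$.

By (1) and (2), $|q_i-p_i|\le\frac32\epsilon v_i(p)$, and hence $V(p)\preceq(1+3\epsilon)V(q)$. Since $\mathbf 1\mathbf 1^T\preceq RI_R$,
$$0\preceq A\preceq(1+3\epsilon)^2I_R\otimes V(q)\preceq\frac Rm\,I_R\otimes V(q).$$
Tensor powers preserve this order, so we may substitute the diagonal matrix on the right into (3). In the expansion of $\bar u$ about $q$, every set of type $\alpha$ has coefficient $a_\alpha/\prod_i\binom R{\alpha_i}$, by symmetry. Therefore
$$\mathsf E\psi^2\le\sum_\alpha a_\alpha^2\prod_i\frac{(R/m)^{\alpha_i}\,v_i(q)^{\alpha_i}}{\binom R{\alpha_i}}\le1 .$$
The last step uses $\binom R{a}\ge(R/m)^a\binom m{a}$ and Lemma 1.

*The sample size.* Each proposal is accepted with probability at least $2/3$. So the number $G$ of genotypes used by one copy of $\xi$ satisfies $\mathsf Ee^G\le53$. By Markov's inequality, the $k$ copies use more than $52\epsilon R+2\Lambda$ genotypes with probability at most $e^{-2\Lambda}$. Output $0$ in that event. $\square$

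Drift works in the opposite direction, because sampled alleles share parents. Let $Pu(q)$ be the expectation of $u(p')$, where $p'$ is obtained from $q$ by one round of binomial sampling.

**Lemma 3** *If $|u|\le1$, then $Pu\in\mathcal E_N$. If $u\in\mathcal E_m$ with $m\le N$ and $m^2/N\ge64(2\Lambda+\ln n)$, where $\Lambda\ge1$, then $Pu$ is within $e^{-\Lambda}$ of $\mathcal E_{m_0}$ for some $m_0\le m-m^2/(16N)$.*

*Proof.* For the first claim, apply $u$ to the mean of $N$ genotypes drawn from $q$.

For the second, let each entry of an $m\times n$ matrix choose one of $N$ parents uniformly and independently. In column $i$, give each chosen parent an independent allele with mean $q_i$, and copy it to the entries that chose that parent. The matrix has the law of $m$ genotypes drawn from $p'$. Applying the estimator for $u$ to it gives mean $Pu(q)$ and second moment at most $1$. The number of genotypes we need from $q$ is the largest number of distinct parents in a column.

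In one column, either the first $\lfloor m/2\rfloor$ choices contain $m/8$ repeats, or they cover at least $m/4$ parents. In the latter case, each remaining choice independently hits one of these parents with probability at least $m/(4N)$. By the Chernoff bound, there are at least $m^2/(16N)$ repeats, except with probability $e^{-m^2/(64N)}\le e^{-2\Lambda}/n$. Output $0$ if some column has too few repeats. $\square$

The two effects balance when $m$ is of order $N\epsilon$.

**Lemma 4** *Let $\Lambda\ge\max(1,\ln n)$ and $m=\lceil C_1(N\epsilon+\sqrt{N\Lambda})\rceil$, for a large constant $C_1$. Fix a set $E$ of genotypes, a generation $t$, and all batches after generation $t$. Let $u(q)$ be the probability that the output lies in $E$, given that $U_{f_t}(p^t)=q$. Then $u$ is within $2Te^{-\Lambda}$ of $\mathcal E_m$.*

*Proof.* If $m>N$, use the first claim of Lemma 3. Otherwise, note that $u$ is obtained from the function $p\mapsto\Pr_{x\sim p}[x\in E]$, which lies in $\mathcal E_1$, by alternately applying $P$ and composing with maps $U_f$. Neither operation increases distances.

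We have $m^2/N\ge C_1\epsilon m$ and $m^2/N\ge C_1^2\Lambda$. So for large $C_1$, Lemma 3 applies, and the decrease it provides exceeds the increase in Lemma 2. Each generation thus maps $\mathcal E_m$ to within $2e^{-\Lambda}$ of $\mathcal E_m$. $\square$

### 2.2 Simulation by Statistical Queries

We next compare evolution under two distributions of examples.

**Lemma 5** *Let $0<\delta\le1/2$. There are numbers $1\le J,K\le(nNTB/\delta)^{O(1)}e^{O(\kappa)}$, and maps $\Phi_p$ from examples to a Euclidean space with $\|\Phi_p(z)\|^2\le K$, such that the following holds. For any $D$ and $D'$, the outputs of NNE under $D$ and $D'$ are at total variation distance at most*
$$TB\sqrt J\,\Delta+\delta/2,\qquad\text{where}\quad\Delta=\mathsf E\,\big\|\mathsf E_D\Phi_p-\mathsf E_{D'}\Phi_p\big\| .$$
*The outer expectation is over the state $p$ at a uniformly random generation $t<T$ of a run on $D'$.*

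*Proof.* Put $J=\lceil8TBNn/\delta\rceil$ and $\Lambda=\ln(16nT^2B/\delta)$, and take $m$ from Lemma 4. For a state $p$, define
$$g_i(z)=-\epsilon\,\mathrm{Cov}_p(x_i,L(\cdot,z)),\qquad w(z)=1-\epsilon\,\mathsf E_pL(\cdot,z)\in[2/3,1].$$
Let $\bar w(z)$ be $w(z)$ rounded up to a multiple of $1/J$. Genes with $v_i(p)=0$ have $g_i=0$, and we omit them. The coordinates of $\Phi_p$ are indexed by the possible values $s$ of $\bar w$ and by multi-indices $\alpha$:
$$\Phi_p(z)_{s,\alpha}=\mathbf 1[\bar w(z)=s]\prod_i\binom m{\alpha_i}^{1/2}\Big(\frac{3g_i(z)}{B\sqrt{v_i(p)}}\Big)^{\alpha_i}.$$
By the binomial theorem and (2),
$$\|\Phi_p(z)\|^2=\prod_i\Big(1+\frac{9g_i(z)^2}{B^2v_i(p)}\Big)^m\le K:=\exp\Big(\frac{9m\epsilon^2}{4B^2}\Big).$$
Since $\epsilon^2\sqrt{N\Lambda}\le N\epsilon^3+\Lambda$, we have $K=e^{O(\kappa+\Lambda)}$, as required.

Now pass from $D$ to $D'$ by switching the distribution of one example at a time, in chronological order. Suppose the example $z$ being switched belongs to generation $t$. Then $p=p^t$ is distributed as in a run on $D'$. Fix $p$, the rest of the batch, all later batches, and a set $E$ of genotypes. By (1), the output lies in $E$ with probability
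$$u\Big(p+\frac{G+g(z)}{W+w(z)}\Big),$$
where $u$ is as in Lemma 4, and $G$ and $W$ are the sums of $g$ and $w$ over the rest of the batch.

Replace $w(z)$ by $\bar w(z)$. The argument stays in the cube, and each coordinate moves by at most $1/J$. Coupling the binomial samples shows that $u$ is $N$-Lipschitz in the $\ell_1$ norm, so this costs at most $Nn/J$. Next replace $u$ by some $\tilde u\in\mathcal E_m$, at a cost of $2Te^{-\Lambda}$.

For each $s$, expand $\tilde u$ about $q^s=p+G/(W+s)$. By (2), $|q^s_i-p_i|\le v_i(p)/2$, so $v_i(q^s)\ge v_i(p)/2$. Also $1/(W+s)\le3/(2B)$. Lemma 1 now gives
$$\tilde u\Big(p+\frac{G+g(z)}{W+\bar w(z)}\Big)=\langle a,\Phi_p(z)\rangle$$
for a vector $a$ that does not depend on $z$, and whose block for each $s$ has norm at most $1$. Thus $\|a\|^2\le J$.

The vector $a$ depends on the other examples, but $\Phi_p$ does not. So one switch changes the probability of $E$ by at most
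$$\sqrt J\;\mathsf E_p\|\mathsf E_D\Phi_p-\mathsf E_{D'}\Phi_p\|+2Nn/J+4Te^{-\Lambda}.$$
Sum over the $TB$ switches. $\square$

A *statistical query* of tolerance $\tau$ is a function $\phi$ from examples to $[-1,1]$. It may be answered by any number within $\tau$ of $\mathsf E_D\phi$.

**Theorem 1** *Fix any loss $L$ with values in $[0,1]$, any $p^0$, any $\epsilon\le1/3$ and any $0<\delta\le1/2$. There is a randomized SQ algorithm whose output, for every $D$ and all valid answers, is within total variation distance $\delta$ of the output of NNE with drift on $D$. Its number of queries and its inverse tolerance are at most*
$$(dnNTB/\delta)^{O(1)}\cdot\exp\big(O(N\epsilon^3/B^2)\big).$$
*No bound on its running time is claimed.*

*Proof.* The algorithm maintains a distribution $D'$, initially uniform. Put
$$\Delta_0=\frac{\delta}{8TB\sqrt J},\qquad H=\frac{8K}{\Delta_0},\qquad\tau=\frac{\Delta_0^2}{256K}.$$
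To generate a query, sample $p$ as in Lemma 5 by simulating NNE on $D'$. Draw a vector $\sigma$ of independent random signs. Let $\phi$ be $\langle\sigma,\Phi_p\rangle$, clipped to $[-H,H]$ and divided by $H$.

Suppose $\Delta\ge\Delta_0$. By Khintchine's inequality, the means of $\langle\sigma,\Phi_p\rangle$ under $D$ and $D'$ differ by at least $\Delta_0/2$ in expected absolute value. For each $z$ we have $\mathsf E_\sigma\langle\sigma,\Phi_p(z)\rangle^2\le K$, so clipping changes the value at $z$ by at most $K/H$ in expectation. Hence
$$\mathsf E\,|\mathsf E_D\phi-\mathsf E_{D'}\phi|\ge\frac{\Delta_0/2-2K/H}{H}=8\tau .$$
The difference never exceeds $2$, so it is at least $4\tau$ with probability at least $2\tau$.

The algorithm asks such queries with tolerance $\tau$. Whenever an answer differs from $\mathsf E_{D'}\phi$ by at least $3\tau$, the true difference is at least $2\tau$ and its sign is known. The algorithm then multiplies $D'$ by $e^{\pm2\tau\phi}$, with that sign, and normalizes. By Hoeffding's lemma, this lowers $\mathrm{KL}(D\|D')$ by at least $4\tau^2-2\tau^2$. The divergence starts below $d+1$, so at most $(d+1)/\tau^2$ distributions $D'$ occur.

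The algorithm stops when $\lceil\tau^{-1}\ln(8(d+1)/(\tau^2\delta))\rceil$ consecutive queries cause no update. It then simulates NNE on $D'$ and returns the output. A true difference of $4\tau$ always causes an update, so the probability of stopping with $\Delta\ge\Delta_0$ is at most $\delta/8$. Otherwise Lemma 5 bounds the error by $\delta/8+\delta/2$. $\square$

In particular, if $n,N,T,B$ are polynomial in $d$ and $\kappa=O(\log d)$, then anything NNE learns can be learned from polynomially many SQs of inverse polynomial tolerance.

## 3 Learning above the Threshold

We now show that the dependence on $\epsilon$ and $B$ in Theorem 1 is the right one. We build a network in which selection copies examples into the genome, after which the network applies a learning algorithm to them.

It is convenient to use alleles $s_i=2x_i-1$, with means $\mu=2p-1$. Let $\mathcal L_t(\mu)$ be the mean of $f_t$, a multilinear function of $\mu$. By (1), selection changes $\mu_i$ by
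$$b_t(\mu)_i=-\frac{\epsilon(1-\mu_i^2)\,\partial_i\mathcal L_t(\mu)}{1-\epsilon\mathcal L_t(\mu)} .$$
We call $-\partial_i\mathcal L_t$ the *force* on gene $i$. A sequence in $[-1,1]^n$ is *$\nu$-accurate* if $\|\mu^{t+1}-\mu^t-b_t(\mu^t)\|_\infty\le\nu$ for all $t<T$.

The extra factor of $\epsilon$ in $\kappa$ enters through the following lemma.

**Lemma 6** *With probability at least $1-\delta$, a run $(\mu^t)_{t\le T}$ of NNE stays within $\omega=O\big(\sqrt{\log(2nT/\delta)/(N\epsilon)}\big)$, in every coordinate, of an $O(n\epsilon\omega)$-accurate sequence with the same starting point.*

*Proof.* Define $\tilde\mu^0=\mu^0$ and
$$\tilde\mu^{t+1}=(1-2\epsilon)\tilde\mu^t+2\epsilon\mu^t+b_t(\mu^t).$$
Since $|b_t(\mu)_i|\le2\epsilon(1-|\mu_i|)$, this sequence stays in the cube. The difference $e^t=\mu^t-\tilde\mu^t$ satisfies $e^{t+1}=(1-2\epsilon)e^t+\xi^t$, where $\xi^t$ is the binomial sampling error. Given the past and the batch, each coordinate of $\xi^t$ is centered and subgaussian with variance proxy $1/N$. So each $e^t_i$ has variance proxy at most $1/(2N\epsilon)$, and a union bound gives $\|e^t\|_\infty\le\omega$ for all $t\le T$.

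Finally, $\tilde\mu^{t+1}=\tilde\mu^t+b_t(\mu^t)+2\epsilon e^t$, and every partial derivative of every coordinate of $b_t$ is $O(\epsilon)$. $\square$

### 3.1 Recording Statistics in the Genome

Let $Q$ be at least $\log(B/\epsilon)$ and at least a large constant. Set
$$\eta=Q^{-4},\quad\eta'=Q^{-6},\quad\beta=Q^{-2},\quad\lambda=\frac{\epsilon\eta}{1-9\epsilon/16},\quad\nu=\frac{\epsilon^2}{BQ^{15}},\quad T=\Big\lceil\frac{Q^7}\epsilon\Big\rceil .$$
Then $\nu T^2=O(1/Q)$ and $\log(1/\nu)=O(Q)$.

Imagine that the batches continue forever. Let $\hat D$ be the distribution that picks generation $t$ with probability $\lambda(1+\lambda)^{-t-1}$, and then a uniform example from its batch. Write $\hat{\mathsf E}$ for expectation under $\hat D$. A *statistic* is a function $\zeta$ from examples to $[-2,2]$. It is *clear* if
$$|\hat{\mathsf E}\zeta|\ge Q^{-1}\max\big(\hat{\mathsf E}|\zeta|,\ \lambda/B\big).$$

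**Lemma 7** *Let $\zeta_1,\dots,\zeta_r$ be statistics, with $r\le Q$, that circuits of size $\mathrm{poly}(Q)$ can evaluate to $O(Q)$ bits. Let $F:\{\pm1\}^r\times\{\pm1\}^d\to\{\pm1\}$ be a Boolean circuit. There is a ReLU network of size $\mathrm{poly}(Q,|F|)$, with $O(Q)$ genes and output $h\in[-3,3]$, in which each weight is a constant or a single gene, with the following property under the loss $(h-\ell)^2/16$.*

*For every sequence of batches and every $\nu$-accurate sequence with $\mu^0=0$, a genotype drawn from $\mu^T$ computes, with probability at least $1-1/Q$, a function $F(o,\cdot)$ such that $o_j=\mathrm{sign}\,\hat{\mathsf E}\zeta_j$ for every clear $\zeta_j$.*

*Proof.* We use a triple of genes $s_{j1},s_{j2},s_{j3}$ for each statistic, three *coin* genes with product $\sigma$, and $k$ *timer* genes. Here $k=O(Q)$ is chosen so that $(3/4)^{k-1}\le\nu$.

If all timers are $+1$, the network is in *prediction mode*. It outputs $F(o,y)$, where $o_j$ is the majority of triple $j$, and its loss is at most $1/4$. Otherwise it is in *recording mode*. Define
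$$G=\eta\sum_j\Big[\tfrac12(s_{j1}s_{j2}+s_{j1}s_{j3}+s_{j2}s_{j3})+\beta\zeta_j(y,\ell)(s_{j1}+s_{j2}+s_{j3})\Big]+\eta'\sum_{\text{timers }i}s_i .$$
Note that $|G|=O(Q^{-3})$. Since $\ell=\pm1$, we can write $16G=a+2\ell w$, where $a$ and $w$ depend only on the genotype and $y$. The network outputs $h=w+\sigma\sqrt{8-a-w^2}$, computed to within $\nu$. Expanding the square, its loss is
$$\tfrac9{16}-G+\sigma\Psi+O(\nu),$$
where $|\Psi|\le1$ and $\Psi$ does not depend on the coins.

A link of weight $x_i$ from a constant input supplies gene $i$ to the network. ReLU gates with constant weights then carry out the Boolean computation, and a linear gate assembles $h$ from its bits.

*The coins.* Let $\chi_t$ be the largest absolute mean of a coin. The force on a coin is at most $\chi_t^2+O(\nu)$ in absolute value, so $\chi_{t+1}\le\chi_t+\chi_t^2+O(\nu)$. As $\nu T^2=O(1/Q)$, induction gives $\chi_t=O(\nu T)$ and $\chi_t^2\le\nu$. Hence the term $\sigma\Psi$ contributes only $O(\nu)$ to $\mathcal L_t$ and to every force.

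*The timers.* Let $\pi_i$ be the probability that all timers other than $i$ are $+1$. After averaging over the coins, prediction mode is better than recording mode by a constant. So the force on timer $i$ lies between $\eta'-O(\nu)$ and $\eta'+\pi_i+O(\nu)$.

Let $T_1=\lceil C_2Q/\lambda\rceil=O(Q^5/\epsilon)$, for a large constant $C_2$. While all timer means are at most $1/2$, we have $\pi_i\le\nu$, so each rises by $O(\epsilon\eta')$ per generation. They therefore stay below $1/2$ until $T_1$, and until then prediction mode has probability at most $\nu$.

The lower bound on the force keeps each timer mean nonnegative. It also gives $1-\mu_i^{t+1}\le(1-\epsilon\eta')(1-\mu_i^t)+O(\nu)$. Thus $1-\mu_i^T\le e^{-Q}+O(\nu T)$.

*A clear triple chooses its sign.* By symmetry, assume $\hat{\mathsf E}\zeta>0$. Let $\zeta^t$ be the mean of $\zeta$ on batch $t$, and let $u_t$ be the smallest of the three gene means. For $t\le T_1$ we have $\mathcal L_t=9/16+O(Q^{-3})$, so the first gene obeys
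$$\mu_1^{t+1}=\mu_1^t+\lambda_t\big(1-(\mu_1^t)^2\big)\Big(\frac{\mu_2^t+\mu_3^t}2+\beta\zeta^t\Big)+O(\nu),\qquad\lambda_t=\lambda\big(1+O(Q^{-3})\big).$$
The other two obey the same equation with the indices permuted. For $|c|\le2$, the map $\mu\mapsto\mu+\lambda_t(1-\mu^2)c$ is increasing on $[-1,1]$. Hence
$$u_{t+1}\ge u_t+\lambda_t(1-u_t^2)(u_t+\beta\zeta^t)-O(\nu).\tag{4}$$

Let $t_1=O(Q/\lambda)$ be the least integer with $(1+\lambda)^{-t_1}\le\lambda/(BQ^2)$. Let $t_*$ be the first time that $|u_t|>4\beta$, or $t_1$ if there is no earlier such time. Put $\Pi_t=\prod_{j<t}(1+\lambda_j(1-u_j^2))^{-1}$. For $t\le t_*$ we have $\Pi_t=(1+O(Q^{-2}))(1+\lambda)^{-t}$. Multiply (4) by $\Pi_{t+1}$ and sum over $t<t_*$:
$$\begin{aligned}u_{t_*}\Pi_{t_*}&\ge\beta\Big[\hat{\mathsf E}\zeta-2(1+\lambda)^{-t_*}-O(Q^{-2})\hat{\mathsf E}|\zeta|\Big]-O(\nu/\lambda)\\&\ge\beta\Big[\tfrac12\hat{\mathsf E}\zeta-2(1+\lambda)^{-t_*}\Big].\end{aligned}$$
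The last step uses clearness and $\nu/\lambda=O(\beta Q^{-5}\lambda/B)$.

It follows that $u_{t_*}>-4\beta$. If $t_*=t_1$, then $\hat{\mathsf E}\zeta\ge Q(1+\lambda)^{-t_*}$, and the same inequality gives $u_{t_*}>4\beta$. So $u_{t_*}>4\beta$ in every case.

*The triple keeps its sign.* Once $u_t\ge4\beta$, we have $u_t+\beta\zeta^t\ge u_t/2$. By (4), $u_t$ then grows by a factor of at least $1+\lambda/5$ per generation until it reaches $1/2$. From then until $T_1$,
$$1-u_{t+1}\le(1-\lambda/4)(1-u_t)+O(\nu).$$
For large $C_2$ this gives $1-u_{T_1}=O(\nu/\lambda)=O(\nu T)$.

After $T_1$, put $e_t=1-u_t$. While $e_t\le1/2$, recording mode exerts a nonnegative force on the triple, up to $O(\nu)$. In prediction mode, a gene matters only if the other two genes of its triple disagree, which has probability at most $e_t$. So $e_{t+1}\le e_t+2e_t^2+O(\nu)$. By induction, using $\nu T^2=O(1/Q)$ again, $e_T=O(\nu T)$.

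A union bound over the timers and the clear triples gives failure probability $O(Q\nu T+Qe^{-Q})\le1/Q$. $\square$

### 3.2 Simulating an Arbitrary Learner

Signs of statistics suffice to recover independent examples. The proof of the next lemma is in the appendix.

**Lemma 8** *Let $M$ be at least $d$, $\log(B/\epsilon)$ and a large constant, and let $Q=M^{11}$. One can generate at random, without knowing $D$, at most $Q$ statistics and a decoding circuit, all of size $\mathrm{poly}(M)$, with the following property. For every $D$ there is a coupling with $S\sim D^M$ such that, with probability $1-O(M^{-2})$, the decoder outputs $S$ on every sign vector that is correct on the clear statistics.*

We view a learning algorithm as a Boolean circuit $\mathcal A$ that maps $M$ examples and an input $y$ to a prediction. If it is randomized, we draw its random bits in advance. It may ignore some examples, so we can always increase $M$.

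**Theorem 2** *Let $\epsilon\le1/3$, and let $M$ be at least $d$, $1/\delta$, $\log(B/\epsilon)$ and a large constant. Given $\mathcal A$, one can generate at random a ReLU network of size $\mathrm{poly}(|\mathcal A|,M)$, with $\mathrm{poly}(M)$ genes and each weight a constant or a single gene, such that the following holds. Suppose that*
$$N\epsilon^3/B^2\ge M^{C}.$$
*Run NNE with drift for $T=\mathrm{poly}(M)/\epsilon$ generations, with loss $(h-\ell)^2/16$ and all initial allele frequencies $1/2$. For every $D$, the run can be coupled with $S\sim D^M$ so that, with probability at least $1-\delta$, the output individual computes $\mathcal A(S,\cdot)$.*

*Proof.* Apply Lemma 7 to the statistics of Lemma 8, with $F$ the decoder followed by $\mathcal A$. Apply Lemma 6 with failure probability $1/Q$. Then $\omega=O(\sqrt{Q/(N\epsilon)})$, and the resulting sequence has accuracy
$$O(n\epsilon\omega)=O\big(Q^{3/2}\sqrt{\epsilon/N}\big)=O\Big(\frac{Q^{3/2}\epsilon^2}{B\sqrt\kappa}\Big).$$
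If $\kappa\ge Q^{34}$, this is at most $\nu$, and also $n\omega\le1/Q$. So Lemma 7 applies to that sequence, and its final genotype law is within total variation distance $1/Q$ of the true one. The total failure probability is $O(M^{-2})\le\delta$. $\square$

### 3.3 Learning Parities

Let $y$ be uniform and let $\ell$ be the product of an unknown subset of its coordinates. Say that NNE *learns parities* if, for every subset, with probability at least $2/3$ the output individual misclassifies at most a quarter of the inputs. The network may be random, but may not depend on the subset.

**Corollary 1** *Let $d$ be large and $\epsilon\le1/3$.*

1. *If NNE with drift learns parities, with any encoding, any loss in $[0,1]$ and $nNTB\le2^{cd}$, then $N\ge c\,d\,B^2/\epsilon^3$.*
2. *There is a network on which it learns parities whenever $N\ge(d\log(B/\epsilon))^C\,B^2/\epsilon^3$. The size of the network and $\epsilon T$ are polynomial in $d\log(B/\epsilon)$.*

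*Proof.* Part 2 is Theorem 2 applied to Gaussian elimination.

For part 1, Theorem 1 with $\delta=1/10$ gives an SQ learner that succeeds with probability at least $1/2$. Say it makes $k$ queries of tolerance $\tau$. We use the standard argument (Kearns, 1998). Fix its random bits, and answer each query with its mean under uniformly random labels, whenever that answer is valid. By Parseval's identity, each such answer is invalid for at most $\tau^{-2}$ parities. Any one hypothesis has error at most $1/4$ for at most four parities. Hence $k\tau^{-2}+4\ge2^{d-1}$. The bounds of Theorem 1 then force $\kappa\ge cd$, if $c$ is small enough. $\square$

For example, take $\epsilon=d^{-a}$ and $B=d^b$ with constants $a>0$ and $b\ge0$. The least population that learns parities with polynomial resources lies between $c\,d^{3a+2b+1}$ and $d^{3a+2b+C}$.

## 4 Discussion and Further Work

Valiant's restriction survives shared, one-at-a-time experience in populations up to size about $B^2/\epsilon^3$, and fails in populations that are polynomially larger. The two directions differ in character. Theorem 1 applies to every network. Theorem 2 uses an artificial one, and its role is to show that no better general bound exists. Several questions remain.

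1. The threshold is tight in $\epsilon$ and $B$ up to logarithmic factors, but not in $d$, and our exponent $C$ is large. What is the correct power of $d$ for parities?
2. Theorem 1 relies on binomial drift at linkage equilibrium. It does not cover the experiments of Gorantla et al. (2019), where a finite sample is used only to estimate fitness. Does the same threshold hold for two-parent reproduction with linked genes?
3. Can the simulation in Theorem 1 be made computationally efficient?
4. Does Theorem 2 hold when the loss is classification error, or when the map from genes to weights is a random sparse matrix?

## 5 Appendix

*Proof of Lemma 8.* The construction is a variant of precision sampling (Andoni et al., 2011). Let $\gamma=M^{-3}$. Let $\theta_0$ be the largest power of two not exceeding $\lambda\gamma^2/B$, and put $\Gamma=\sum_{i\le1/\theta_0}1/i=O(M)$. Let $q$ be the largest power of two not exceeding $\gamma^2/(8\Gamma)$, and put $\rho=q/\Gamma=\Omega(M^{-8})$.

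We use $\lceil2M/\rho\rceil$ independent *slots*. Each slot draws:

- a threshold $\theta=i\theta_0$, where $i\in\{1,\dots,1/\theta_0\}$ has probability $1/(i\Gamma)$;
- a pairwise independent hash $H:\{\pm1\}^d\to\{0,1\}$ with $\Pr[H(y)=1]=q\theta$, obtained from a random affine map over a field of characteristic two;
- a number $V$ uniform in $[-1,1]$, of which the circuits need only $O(Q)$ bits.

Its statistics are a *flag* $H(y)-\theta$, the *data* $H(y)y_1,\dots,H(y)y_d$, and a *label* $H(y)(\ell-V)$. There are $O(M^{10})\le Q$ statistics in all. The decoder reads one example from each of the first $M$ slots whose flag is positive.

Fix the batches. Let $c(y)$ be the probability of $y$ under $\hat D$, and $\bar\ell(y)$ its mean label. Take $t_0=\lceil2\ln(2/\gamma)/\lambda\rceil$. At most $Bt_0$ inputs occur before generation $t_0$, and later generations have total weight $(1+\lambda)^{-t_0}$. Therefore
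$$\sum_y\min(c(y),\theta_0)\le Bt_0\theta_0+(1+\lambda)^{-t_0}\le\gamma .\tag{5}$$

Consider one slot. Call $y$ *selected* if $H(y)=1$ and $c(y)\ge\theta$. This has probability
$$\pi(y)=\rho\theta_0\lfloor c(y)/\theta_0\rfloor\le\rho\,c(y).$$
By (5), $\sum_y\pi(y)\ge\rho(1-\gamma)$. At most $1/\theta$ inputs have $c(y)\ge\theta$, so the expected number of selected pairs is at most $q^2\le\rho\gamma$. By inclusion–exclusion, some input is selected with probability at least $\rho(1-2\gamma)$.

Let $X=\sum_yH(y)c(y)$, and let $X^*$ be its largest term. Call the slot *bad* if one of the following events occurs.

1. $X\ge\theta/2$ and $X-X^*\ge\gamma\theta/4$. We have $X(X-X^*)\le\sum_{y\ne y'}H(y)H(y')c(y)c(y')$, and this sum has mean at most $q^2\theta^2$ given $\theta$. So the event has probability at most $8q^2/\gamma\le\rho\gamma$.
2. Some $y$ has $H(y)=1$ and $(1-2\gamma)\theta\le c(y)\le(1+\gamma)\theta$. For a given $y$, at most $4\gamma c(y)/\theta_0+\mathbf 1[c(y)\ge\theta_0/2]$ thresholds qualify, and each contributes probability $\rho\theta_0$. By (5), the event has probability at most $6\rho\gamma$.
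3. Some selected $y$ has $|\bar\ell(y)-V|<\gamma$. This has probability at most $\rho\gamma$.

Suppose the slot is not bad. If nothing is selected, then $X^*<(1-2\gamma)\theta$, and so $X\le(1-\gamma)\theta$. The flag has mean at most $-\gamma\theta$, and we call the slot *blank*.

Otherwise exactly one input $y^*$ is selected, with $X^*>(1+\gamma)\theta$ and $X-X^*<\gamma\theta/4$. The flag then has mean at least $\gamma X/2$. Data statistic $i$ has a mean of sign $y_i^*$ and magnitude at least $X^*/2$. The label statistic has a mean of sign $\mathrm{sign}(\bar\ell(y^*)-V)$ and magnitude at least $\gamma X^*/2$. We say that the slot *holds* the example given by these signs.

Every statistic in the last two paragraphs satisfies $|\hat{\mathsf E}\zeta|\ge\frac\gamma6\max(\hat{\mathsf E}|\zeta|,\theta_0)$. Since $Q\ge12/\gamma^3$, all of them are clear. So if no slot is bad, every sign vector that is correct on the clear statistics decodes to the examples held by the slots.

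A slot holds a given example $z$ with probability at most $\rho\hat D(z)$. It holds some example with probability at least $\rho(1-10\gamma)$, and it is bad with probability at most $8\rho\gamma$. Its outcome is therefore within total variation distance $18\rho\gamma$ of an ideal slot, which is blank with probability $1-\rho$ and otherwise holds a draw from $\hat D$. Replacing all slots by ideal ones costs $O(M\gamma)=O(M^{-2})$.

At least $M$ ideal slots hold examples, except with probability $e^{-M/4}$. The first $M$ of these examples come from independently chosen positions in the sequence of batches, and each position has probability at most $\lambda$. The positions are distinct except with probability $M^2\lambda=O(M^{-2})$. They are chosen independently of the batches, so when they are distinct, the examples are independent draws from $D$. $\square$
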